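# Sharp curvature-dependent bounds for the restarted Hestenes-Stiefel conjugate gradient method under strong and weak Wolfe-Powell line searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Salleh and Alhawarat proposed a Hestenes-Stiefel conjugate gradient method with restart. They stated that $\liminf\|g_k\|=0$ under the strong Wolfe-Powell (SWP) line search with $\sigma<1/3$ and under the weak Wolfe-Powell (WWP) line search. We determine how negative curvature affects this method under both line searches. Let the curvature of the objective lie between $-\rho$ and $L$, where $0\le\rho\le L$. Let the initial level set have diameter at most $D$, and let the initial optimality gap be at most $\Delta$. Under the SWP line search with any $\sigma<1$, the number of iterations needed to reach $\|g_k\|\le\varepsilon$ is at most a constant times

$$\frac{L\min\{\Delta,\ \varepsilon D+\rho D^2\}}{\varepsilon^2}\left(1+\frac{\sqrt{\rho L}\,D}{\varepsilon\,(1+\ln\sqrt{L/\rho})}\right).$$

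For small $\varepsilon$ and unrestricted dimension, we prove a matching lower bound, uniformly in $\rho$ and including the logarithm. The constants depend only on the line search parameters. Under the WWP line search, with a restart at non-descent directions, the worst value of $\liminf\|g_k\|$ has exact order $\sqrt{\rho L}\,D$. Hence the WWP convergence statement holds for convex functions, and it has a counterexample in $\mathbb R^3$ for every $\rho>0$.

**Keywords:** conjugate gradient method; Hestenes-Stiefel formula; restart condition; Wolfe-Powell line search; weak convexity; worst-case complexity

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable function $f$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

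The Hestenes-Stiefel (HS) [1] and Polak-Ribière-Polyak (PRP) [2] coefficients are

$$\beta_{k+1}^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_{k+1}^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

Their positive parts define the HS+ and PRP+ methods. Setting $\beta_{k+1}=0$ is called a restart.

Fix $0<\delta<\sigma<1$. The weak Wolfe-Powell (WWP) line search [3] accepts any $\alpha_k>0$ with

$$f_{k+1}\le f_k+\delta g_k^Ts_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

The strong Wolfe-Powell (SWP) line search requires (3) and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{5}$$

Both presuppose that $g_k^Td_k<0$. Convergence proofs usually need the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2 \tag{6}$$

with a fixed $c\in(0,1]$.

Powell [4] showed that the PRP method can cycle even when $g_{k+1}^Td_k=0$ at every step, in which case it coincides with the HS method. Recent counterexamples are given by Diao [5]. Gilbert and Nocedal [6] proved $\liminf\|g_k\|=0$ for HS+ and PRP+ under (3), (4) and (6), assuming a bounded level set and a Lipschitz gradient. Dai *et al.* [7] examined when (6) can be dispensed with. Dai and Yuan [8] gave hybrid HS methods that converge under the WWP line search.

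Salleh and Alhawarat [9] used a restart test of the type introduced by Powell [10]:

$$\beta_k^{\rm ZA}=\begin{cases}\beta_k^{\rm HS},&\text{if }\|g_k\|^2>|g_k^Tg_{k-1}|,\\0,&\text{otherwise.}\end{cases} \tag{7}$$

For a bounded level set and a Lipschitz gradient, their main theorems assert $\liminf\|g_k\|=0$ under the WWP line search [9, Theorem 3.4] and under the SWP line search with $\sigma<1/3$ [9, Theorem 3.5]. They give no rate.

Rates are available in other settings. Das Gupta *et al.* [11] treated the PRP and Fletcher-Reeves methods with exact line search on strongly convex functions. Chan-Renous-Legoubin and Royer [12] and Neumaier *et al.* [13] obtained $O(\varepsilon^{-2})$ bounds for nonconvex functions, using restart tests that control the search direction directly. Ding *et al.* [14] obtained rates for the BFGS method on convex functions.

## 2 Motivation and the new bounds

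The test (7) does not keep the angle between $d_k$ and $-g_k$ away from $\pi/2$, so the usual complexity argument for steepest descent does not apply. We ask how much negative curvature the method tolerates before it falls behind steepest descent, and how far it falls behind after that.

The WWP case raises a second question. The proof of sufficient descent in [9, Theorem 3.2] replaces the positive denominator of a negative term by a lower bound, which reverses the inequality. We therefore also ask what accuracy the WWP line search really guarantees.

Both answers involve the quantity $\sqrt{\rho L}\,D$. With $\rho,L,D,\Delta$ as in Assumption 1 below, put

$$q=\sqrt{\rho/L},\qquad\Lambda=1+\ln\frac1q,\qquad X=\frac{L\min\{\Delta,\varepsilon D+\rho D^2\}}{\varepsilon^2},\qquad T=X\left(1+\frac{qLD}{\varepsilon\Lambda}\right).$$

For $\rho=0$, read $1/q=\Lambda=\infty$ and $T=X$. Under Assumption 1 we prove the following.

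- With the SWP line search, the method stops within $O(T)$ iterations (Theorem 3.3). For small $\varepsilon$ and unrestricted dimension, this order is attained for every $\rho\in[0,L]$ (Theorem 4.1).
- With the WWP line search, $\liminf\|g_k\|=O(\sqrt{\rho L}\,D)$ (Theorem 3.4). This order is attained in $\mathbb R^3$ (Theorem 4.2).

**Algorithm 1**

- Step 0. Choose $x_1$ and $\varepsilon\ge0$, and set $k=1$.
- Step 1. Stop if $\|g_k\|\le\varepsilon$.
- Step 2. Form $d_k$ from (2) and (7). If $g_k^Td_k\ge0$, reset $d_k=-g_k$.
- Step 3. Take any $\alpha_k$ accepted by the line search in use (SWP or WWP).
- Step 4. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The reset in Step 2 only makes the WWP version well defined. It never occurs under the SWP line search, where Algorithm 1 is exactly the method of [9]. We write $K_\varepsilon$ for the supremum of the integers $K\ge0$ such that $\|g_k\|>\varepsilon$ for all $k\le K$.

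## 3 Global convergence bounds for the $\beta_k^{\rm ZA}$ method

**Assumption 1** The constants $L,D,\Delta>0$ and $\rho\in[0,L]$ satisfy the following.

I. The level set $\{x:f(x)\le f(x_1)\}$ has diameter at most $D$, and $f(x_1)-f^*\le\Delta$, where $f^*=\min f$.

II. For all $x,z\in\mathbb R^n$,

$$-\frac\rho2\|z-x\|^2\le f(z)-f(x)-\nabla f(x)^T(z-x)\le\frac L2\|z-x\|^2. \tag{8}$$

For $\rho=L$, condition (8) says exactly that $\nabla f$ is $L$-Lipschitz. For $\rho=0$, it says in addition that $f$ is convex.

**Lemma 3.1** *If* (8) *and* (3) *hold and $g_k^Td_k<0$, then*

$$\|y_k\|\le2\sqrt{L(f_k-f_{k+1})/\delta}+3qL\|s_k\|. \tag{9}$$

*Proof* The function $f+\frac\rho2\|\cdot\|^2$ is convex with a $2L$-Lipschitz gradient. For such a function, the squared gradient difference is at most $4L$ times the linearization error [15, Theorem 2.1.5]. Together with (3), this gives

$$\|y_k+\rho s_k\|^2\le4L\Big(f_{k+1}-f_k-g_k^Ts_k+\frac\rho2\|s_k\|^2\Big)\le\frac{4L}\delta(f_k-f_{k+1})+2q^2L^2\|s_k\|^2.$$

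Take square roots and use $\rho\le qL$. □

The next theorem removes the restriction $\sigma<1/3$. The computation is of the kind used in [8].

**Theorem 3.1** *Under the SWP line search with any $\sigma<1$, the directions given by* (2) *and* (7) *satisfy* (6) *with $c=(1-\sigma)/(1+\sigma)$.*

*Proof* The claim is clear for $k=1$ and at restarts. Suppose that it holds at $k$ and that there is no restart at $k+1$. Put $l=g_{k+1}^Td_k/|g_k^Td_k|$ and $m=g_{k+1}^Tg_k/\|g_{k+1}\|^2$. Then $|l|\le\sigma$, $|m|<1$ and $d_k^Ty_k=(1+l)|g_k^Td_k|$. Hence

$$-\frac{g_{k+1}^Td_{k+1}}{\|g_{k+1}\|^2}=1-\frac{(1-m)l}{1+l}=\frac{1+lm}{1+l}\ge\frac{1-\sigma}{1+\sigma}.\qquad\square$$

From here through Theorem 3.2, the coefficient may be ZA, HS+ or PRP+, and further restarts are allowed at any iteration. Set $\zeta=c(1-\sigma)/2<1$ and

$$u_k=\frac{d_k}{\|d_k\|},\quad a_k=\frac{c\|g_k\|}{\|d_k\|},\quad b_k=\frac{\|y_k\|}{\zeta\|g_k\|},\quad r_k=\frac{L\|s_k\|}{\|g_k\|},\quad E_k=\frac{L(f_k-f_{k+1})}{\delta\|g_k\|^2}.$$

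In (11) below, the first inequality is a multiplicative form of Powell's angle estimate [10]. The second is due to Gilbert and Nocedal [6].

**Lemma 3.2** *Suppose that* (8) *holds, that $g_k\ne0$, and that* (3), (4) *and* (6) *hold at the index $k$. Then*

$$0<a_k\le1,\qquad a_k\le cb_k,\qquad a_kr_k\le E_k,\qquad\zeta b_k\le2\sqrt{E_k}+3qr_k. \tag{10}$$

*If $g_{k+1}$ and $d_{k+1}$ are nonzero, then also*

$$a_k\le b_ka_{k+1},\qquad\|u_{k+1}-u_k\|\le2a_{k+1}/c. \tag{11}$$

*Proof* Condition (6) gives $a_k\le1$. By (4) and (6),

$$\|d_k\|\|y_k\|\ge d_k^Ty_k\ge2\zeta\|g_k\|^2, \tag{12}$$

that is, $cb_k/a_k\ge2$. By (3) and (6), $f_k-f_{k+1}\ge\delta a_k\|g_k\|\|s_k\|$, which is the third inequality in (10). The fourth is (9).

By (12) and $2\zeta\le1$, each admitted coefficient satisfies

$$0\le\beta_{k+1}\le\frac{\|g_{k+1}\|\|y_k\|}{2\zeta\|g_k\|^2}.$$

Therefore

$$\frac c{a_{k+1}}=\frac{\|d_{k+1}\|}{\|g_{k+1}\|}\le1+\frac{cb_k}{2a_k}\le\frac{cb_k}{a_k}.$$

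Finally, $\|u_{k+1}-\tau u_k\|=a_{k+1}/c$ for $\tau=\beta_{k+1}\|d_k\|/\|d_{k+1}\|\ge0$. Thus $|1-\tau|\le a_{k+1}/c$, and the triangle inequality gives the last claim. □

In the next two lemmas, Assumption 1 holds, $K\ge1$, and the iterations $k=1,\dots,K$ satisfy $g_k\neq0$, (3), (4) and (6). Sums run over $1\le k\le K$, and $E=\sum E_k$. We redefine $a_{K+1}=c=a_1$. By (10) and (11), the inequality $a_k\le b_ka_{k+1}$ then holds for all $k\le K$.

**Lemma 3.3** *For every nondecreasing function $w:(0,1]\to[0,\infty)$,*

$$\sum w(a_k)\le\sum w(a_k)b_k.$$

*Proof* Whichever of $a_k$ and $a_{k+1}$ is larger, monotonicity gives

$$\int_{a_{k+1}}^{a_k}\frac{w(t)}t\,dt\le w(a_k)\ln\frac{a_k}{a_{k+1}}\le w(a_k)(b_k-1).$$

The integrals add up to zero because $a_{K+1}=a_1$. □

We now bound the distance travelled along long search directions. This is where the logarithm enters.

**Lemma 3.4** *If $q>0$, then*

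$$\sum_{k:\,a_k\le q}\|s_k\|\le\frac{40}{c\zeta^2}\,\frac{DE}\Lambda.$$

*Proof* Put $w_k=\min\{1,a_k/q\}$. By (10),

$$\zeta w_kb_k\le2w_k\sqrt{E_k}+3a_kr_k\le\frac\zeta2w_k+\frac5\zeta E_k.$$

Summing and using Lemma 3.3, we get

$$\sum w_k\le\sum w_kb_k\le\Omega:=10E/\zeta^2.$$

Define

$$\chi_k=1+\ln(w_k/a_k)=1+\ln\min\{1/a_k,1/q\}.$$

Then $1\le\chi_k\le\Lambda$ and $\chi_ka_k\le w_k$. If $a_k\le q$, then $\chi_k=\Lambda$, so $\chi_{k+1}-\chi_k\le0$. If $a_k>q$, then $w_k=1$ and $\chi_{k+1}-\chi_k\le\ln(a_k/a_{k+1})\le b_k$. In both cases $\chi_{k+1}-\chi_k\le w_kb_k$. Since $\chi_{K+1}=\chi_1$, it follows that

$$\sum|\chi_{k+1}-\chi_k|\le2\Omega.$$

Let $v_k=\chi_ku_k$ and $v_0=0$. We have $\|v_1\|\le w_1/c$. For $2\le k\le K$, (11) gives

$$\|v_k-v_{k-1}\|\le\chi_k\|u_k-u_{k-1}\|+|\chi_k-\chi_{k-1}|\le\frac{2w_k}c+|\chi_k-\chi_{k-1}|.$$

Hence $\sum\|v_k-v_{k-1}\|\le4\Omega/c$. All iterates lie in the level set, so summation by parts yields

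$$\Lambda\sum_{k:\,a_k\le q}\|s_k\|\le\sum v_k^Ts_k=\sum(v_k-v_{k-1})^T(x_{K+1}-x_k)\le\frac{4\Omega D}c.\qquad\square$$

**Theorem 3.2** *Let Assumption* 1 *hold. Consider* (2) *with the ZA, HS+ or PRP+ coefficient and any further restarts. If* (3), (4) *and* (6) *hold at every iteration, then for every $\varepsilon>0$,*

$$K_\varepsilon\le\frac{480}{c\delta\zeta^3}\,T.$$

*Proof* Let $\|g_k\|>\varepsilon$ for $k\le K$. Lemma 3.3 with $w=1$, (10) and the Cauchy-Schwarz inequality give

$$\zeta K\le2\sqrt{KE}+3q\sum r_k\le\frac\zeta2K+\frac2\zeta E+3q\sum r_k.$$

Thus $K\le4E/\zeta^2+(6/\zeta)\sum qr_k$.

If $q=0$, the last sum vanishes. Otherwise, we use $qr_k\le E_k$ when $a_k>q$. For the remaining indices we use $r_k\le L\|s_k\|/\varepsilon$ and Lemma 3.4. This gives

$$K\le\frac{10E}{\zeta^2}+\frac{240E}{c\zeta^3}\,\frac{qLD}{\varepsilon\Lambda}\le\frac{240E}{c\zeta^3}\Big(1+\frac{qLD}{\varepsilon\Lambda}\Big).$$

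It remains to show that

$$E\le2X/\delta. \tag{13}$$

Clearly $\delta E/L\le\Delta/\varepsilon^2$. Next, apply (8) with $x=x_k$ and $z$ a minimizer. This gives $f_k-f^*\le D\|g_k\|+\rho D^2/2$. Hence $\|g_k\|\ge\psi(f_k-f^*)$, where $\psi(t)=\max\{\varepsilon,\ t/D-\rho D/2\}$. Since $\psi$ is nondecreasing,

$$\frac{\delta E}L=\sum\frac{f_k-f_{k+1}}{\|g_k\|^2}\le\int_0^\infty\frac{dt}{\psi(t)^2}=\frac{2\varepsilon D+\rho D^2/2}{\varepsilon^2}.$$

The two estimates prove (13). □

Theorems 3.1 and 3.2 together give the result for the SWP line search.

**Theorem 3.3** *Let Assumption* 1 *hold, and let Algorithm* 1 *use the SWP line search with any $0<\delta<\sigma<1$. Then $K_\varepsilon\le CT$ for every $\varepsilon>0$, where $C$ depends only on $\delta$ and $\sigma$.*

**Remark** In [9], the gradient is assumed to be $L$-Lipschitz only on a neighborhood of the bounded level set. This still gives $\|y_k\|\le L\|s_k\|$, and hence (9) with $q=1$. The only other use of (8) was the second estimate for (13). Under the hypotheses of [9], we therefore have $K_\varepsilon\le CL\Delta\varepsilon^{-2}(1+LD/\varepsilon)$ for every $\sigma<1$. This contains [9, Theorem 3.5].

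For the WWP line search, (6) is not available. The following guarantee remains.

**Theorem 3.4** *Let Assumption* 1 *hold, and let Algorithm* 1 *use the WWP line search and $\varepsilon=0$. Then either it stops at a stationary point or*

$$\liminf_{k\to\infty}\|g_k\|\le\frac{15}{1-\sigma}\sqrt{\rho L}\,D.$$

*Proof* Suppose that the run is infinite and the inequality fails. Since $f_k-f_{k+1}\to0$, Lemma 3.1 gives $\limsup\|y_k\|\le3\sqrt{\rho L}\,D$. For all large $k$, it follows that

$$\|y_k\|\le\frac{1-\sigma}5\min\{\|g_k\|,\|g_{k+1}\|\}.$$

Condition (4) implies $|g_{k+1}^Td_k|\le d_k^Ty_k/(1-\sigma)$, whatever the sign of $g_{k+1}^Td_k$. Hence

$$|\beta_{k+1}^{\rm HS}g_{k+1}^Td_k|\le\frac{\|g_{k+1}\|\|y_k\|}{1-\sigma}\le\frac15\|g_{k+1}\|^2.$$

So (6) holds for all large $k$ with $c=4/5$. For this $c$ we have $\zeta=2(1-\sigma)/5$ and $b_k\le1/2$. Lemma 3.2 now gives $a_{k+1}\ge2a_k>0$ for all large $k$, which contradicts $a_k\le1$. □

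## 4 Worst-case examples and discussion

We show that Theorems 3.3 and 3.4 are sharp. As in Powell [4], we first prescribe the iterates and then fit a function to them. We use two elementary facts.

First, if $d_{k-1}^Ty_{k-1}\ne0$, the HS direction is the unique vector in $-g_k+\mathbb Rd_{k-1}$ that is orthogonal to $y_{k-1}$.

Second, replacing $f(x)$ by $af(x/b)$ with $a,b>0$ maps runs to runs. It leaves $q$, $LD/\varepsilon$ and $L\Delta/\varepsilon^2$ unchanged when $\varepsilon$ is scaled with the gradient. We may therefore normalize two of the parameters.

For data $(x_i,g_i,f_i)$, put $\Gamma_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. The next lemma is a variant of the smooth convex interpolation theorems in [16, 17] that also controls the level sets.

**Lemma 4.1** *Let $0\le q\le1$, $L\ge8$ and $\rho=q^2L$. Let $(x_i,g_i,f_i)$ be a bounded family, finite or infinite, with $\|g_i\|\le2$, $|f_i-f_j|\le H$ and*

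$$\Gamma_{ij}+q^2\|x_i-x_j\|^2\ge\frac1L\|g_i-g_j\|^2\quad\text{for all }i,j. \tag{14}$$

*Then there is a function $f$ satisfying* (8) *with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. Moreover, $f_i-\inf f\le H+1$, and each set $\{f\le f_i\}$ has diameter at most $\operatorname{diam}\{x_j\}+2\sqrt{H+1}$.*

*Proof* Put $z_i=x_i-g_i/L$ and $\varphi_i=f_i-\|g_i\|^2/(2L)$. Let $\mathcal C$ be the closed convex hull of the points $z_i$, and define

$$\Phi(z)=\max\Big\{\inf_j\varphi_j,\ \sup_j\big[\varphi_j+g_j^T(z-z_j)-2q^2\|z-z_j\|^2\big]\Big\},$$

$$f(x)=\min_{z\in\mathcal C}\Big\{\Phi(z)+\frac L2\|x-z\|^2\Big\}.$$

We have

$$\varphi_i-\varphi_j-g_j^T(z_i-z_j)=\Gamma_{ij}-\frac{\|g_i-g_j\|^2}{2L},\qquad2\|z_i-z_j\|^2\ge\|x_i-x_j\|^2-\frac{2\|g_i-g_j\|^2}{L^2}.$$

Hence (14) implies $\Phi(z_i)=\varphi_i$.

The function $\Phi+2q^2\|\cdot\|^2$ is convex. The quadratic form $\frac L2\|x-z\|^2+4q^2\|x\|^2-2q^2\|z\|^2$ is nonnegative, and hence convex in $(x,z)$. So $f+4q^2\|\cdot\|^2$ is convex. Also, $\frac L2\|\cdot\|^2-f$ is a supremum of affine functions. Thus $f$ is continuously differentiable, and it satisfies (8) because $8q^2\le\rho$.

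Taking $j=i$ in the supremum gives

$$\Phi(z)+\frac L2\|x_i-z\|^2\ge f_i+\Big(\frac L2-2q^2\Big)\|z-z_i\|^2,$$

with equality at $z=z_i$. So $f(x_i)=f_i$. The quadratic $\varphi_i+\frac L2\|x-z_i\|^2$ touches $f$ from above at $x_i$, and therefore $\nabla f(x_i)=g_i$.

Finally, $f(x)\ge\inf_jf_j-\frac14+4\operatorname{dist}(x,\mathcal C)^2$ and $\operatorname{diam}\mathcal C\le\operatorname{diam}\{x_j\}+\frac12$. These inequalities give the last two claims. □

**Theorem 4.1** *For each $\delta\in(0,1)$ there is a constant $C_0$ with the following property. Suppose that $\rho\in[0,L]$ and*

$$\frac{LD}\varepsilon\ge C_0,\qquad\frac{L\Delta}{\varepsilon^2}\ge C_0\ln\frac{LD}\varepsilon. \tag{15}$$

*Then, in some dimension $n$, there are $f$ and $x_1$ satisfying Assumption* 1 *and a run of Algorithm* 1 *with $K_\varepsilon\ge T/C_0$. The steps joining the counted iterates satisfy* (3) *and $g_{k+1}^Td_k=0$, so they are SWP steps for every $\sigma\in(\delta,1)$. HS+ and PRP+ generate the same iterates.*

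*Proof* The run consists of congruent blocks, each beginning with a restart. We number the points of a block from $0$.

Put $\theta=\max\{\delta,3/4\}$ and $\omega=(1-\theta)/2$. Let $\eta>0$ be small, depending only on $\delta$. The constants in $O(\cdot)$ are absolute. By scaling, assume $L=16/\omega$ and $\varepsilon=\eta/3$, and put $R=D/5$. If $C_0$ is large, (15) makes both $R$ and $\Delta/\ln R$ as large as we need.

*Step 1. Directions and gradients of a block.* Let $U,V,W$ be orthonormal vectors, to be chosen in Step 3. Put $t_k=\eta(2/3)^k$ and

$$Y_k=V+(-1)^k\tfrac{\sqrt3}5W,\qquad Z_k=\tfrac12V-(-1)^k\tfrac{\sqrt3}2W,\qquad h_k=U+t_kY_k.$$

Then $h_{k-1}-h_k=t_kZ_k$, $\|Z_k\|=1$ and $Z_k^TZ_{k-1}=-\frac12$. Also, $Z_j^TY_k$ equals $\frac15$ if $j-k$ is even and $\frac45$ if it is odd.

For $k\ge1$, let $\hat Z_k=Z_k+O(t_k)$ be the orthogonal projection of $Z_k$ onto $h_{k-1}^\perp$. Define $g_0=-\lambda_0h_0$ and $g_k=\lambda_k\hat Z_k$. Here $\lambda_1=1$, and the other factors are determined by

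$$g_k^Th_k=g_{k-1}^Th_k\qquad(k\ge1). \tag{16}$$

We have $-\hat Z_k^Th_k=t_k\hat Z_k^TZ_k=t_k(1+O(t_k))$. For $k\ge2$,

$$-\hat Z_{k-1}^Th_k=\hat Z_{k-1}^T(t_{k-1}Z_{k-1}+t_kZ_k)=t_k(1+O(t_k)).$$

So $\lambda_k/\lambda_{k-1}=1+O(t_k)$ for $k\ge2$, and $\lambda_0=t_1(1+O(\eta))$. Since $\sum t_k=3\eta$,

$$g_0=-t_1(U+O(\eta)),\qquad g_k=Z_k+O(\eta)\quad(k\ge1). \tag{17}$$

The slopes $p_k=-g_k^Th_k$ satisfy $p_0=t_0(\frac23+O(\eta))$ and $p_k=t_k(1+O(\eta))$ for $k\ge1$. We claim that

$$-g_j^Th_k\ge(1-O(\eta))p_k\quad(j\le k),\qquad-g_j^Th_k\le(\tfrac12+O(\eta))p_k\quad(j>k). \tag{18}$$

For $j=0$, this follows from (17). For $j\ge1$, the cases $k=j$ and $k=j-1$ are immediate. In the other cases we use

$$-g_j^Th_k=g_j^T(h_{j-1}-h_k)=(\tfrac45+O(\eta))t_{j-1}-(Z_j^TY_k+O(\eta))t_k.$$

If $k\ge j+1$, then $t_{j-1}\ge\frac94t_k$, and the right side is at least $(1-O(\eta))t_k$. If $k\le j-2$, then $t_{j-1}\le\frac23t_k$, and it is at most $(\frac13+O(\eta))t_k$. This proves (18).

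*Step 2. Step lengths.* Let $J$ be the largest integer with $\sum_{0\le k<J}\min\{1/t_k,1/q\}\le\eta R$. Then $J\ge1$ for large $R$. Put

$$\ell_k=\min\{1/t_k,1/q\}\quad(k<J),\qquad\ell_J=R,\qquad F=\theta\sum_{k=0}^J\ell_kp_k.$$

Since $R\ge\frac32\ell_{J-1}\ge\min\{1/t_J,1/q\}$, we have

$$\ell_kt_k+q^2\ell_k^2\ge1\qquad(0\le k\le J). \tag{19}$$

The maximality of $J$ gives $J+1\ge\eta qR$ and $\eta R\le\sum_{k\le J}1/t_k\le3/t_J$. In particular, $\ell_Jt_J\le3/\eta$.

An index $k<J$ with $t_k\ge q$ has $\ell_kt_k=1$ and $(3/2)^k\le\min\{1/q,R\}$. The other indices $k<J$ contribute at most $3$ to $\sum\ell_kt_k$. Hence, with $C_1$ depending only on $\delta$,

$$F\le C_1\min\{J+1,\ \Lambda,\ \ln R\}. \tag{20}$$

Put $H=\min\{\Delta/2,\ \frac\eta8(R+q^2R^2)\}$ and $M=\lfloor H/F\rfloor$. By (15) and (20), $F\le H$. Thus $M\ge1$ and $M\ge H/(2F)$. None of these numbers depends on the choice of $U,V,W$.

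*Step 3. Joining the blocks.* Take an orthonormal basis of $\mathbb R^{M+4}$ consisting of $W$ and vectors $e_i$ indexed modulo $M+3$. Let $S$ be the isometry with $Se_i=e_{i+1}$ and $SW=-W$. Put

$$P=\frac{e_0+e_1}{\sqrt2},\qquad U_0=\frac{e_2-e_0}{\sqrt2},\qquad V_0=\frac{2e_1-e_0-e_2}{\sqrt6}.$$

Then

$$U_0^TSU_0=0,\qquad U_0^TSV_0=-V_0^TSU_0=\tfrac1{\sqrt3},\qquad V_0^TSV_0=-\tfrac23.$$

Let $U=U_0\cos\phi+V_0\sin\phi$ and $V=V_0\cos\phi-U_0\sin\phi$. Then $h_J^TSh_0=-\frac23\sin^2\phi+O(\eta)$. At $\phi=0$, this quantity equals $(t_0-t_J)/\sqrt3+O(\eta^2)>0$. By continuity, we can fix $\phi=O(\sqrt\eta)$ so that

$$h_J^TSh_0=0. \tag{21}$$

The map $S-I$ sends $P$, $(e_0-e_1)/\sqrt6$ and $-W/2$ to $U_0$, $V_0$ and $W$, respectively. The vector $\sum_{k\le J}\ell_kh_k=R(U_0+O(\sqrt\eta))$ lies in the span of $U_0,V_0,W$. It therefore equals $(S-I)x_0$ for some $x_0=R(P+O(\sqrt\eta))$. Set $f_0=0$ and

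$$x_{k+1}=x_k+\ell_kh_k,\qquad f_{k+1}=f_k-\theta\ell_kp_k\qquad(0\le k\le J).$$

Then $x_{J+1}=Sx_0$, $f_{J+1}=-F$, and

$$x_k=R(P+O(\sqrt\eta))\qquad(0\le k\le J). \tag{22}$$

We keep $g_0,\dots,g_J$ from Step 1 and redefine $g_{J+1}=Sg_0$. By (21), $g_{J+1}^Th_k=g_{J+1}^T(h_k-h_J)=O(\eta t_k)$ for $k\le J$. So (18) also holds for $j=J+1$.

Block $b$ consists of the triples $(S^bx_k,\ S^bg_k,\ f_k-bF)$ with $0\le k\le J$. Our data are the blocks $b=0,\dots,M-1$, in this order.

*Step 4. The data form a run.* By (17) and $g_1^Tg_0=0$, we have $|g_k^Tg_{k-1}|<\|g_k\|^2$ for $1\le k\le J$. The vector $(\lambda_k/t_k)h_k$ lies in $-g_k+\mathbb Rh_{k-1}$, and by (16) it is orthogonal to $y_{k-1}$. Since $h_{k-1}^Ty_{k-1}=p_{k-1}>0$, induction shows that this vector is $d_k$. At the end of the block,

$$g_{J+1}^Tg_J=t_1\big(\tfrac1{2\sqrt3}+O(\sqrt\eta)\big)>\|g_{J+1}\|^2,$$

so the method restarts.

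Every step has $g_{k+1}^Th_k=0$, and (3) holds because $\theta\ge\delta$. For such steps $\beta^{\rm HS}=\beta^{\rm PRP}$. This coefficient is positive inside a block and negative at its end, so HS+ and PRP+ give the same run.

*Step 5. Verification of* (14). Since $\|g_i-g_j\|^2/L\le\omega$, it suffices to prove

$$\Gamma_{ij}+q^2\|x_i-x_j\|^2\ge\omega \tag{23}$$

for distinct data points. Applying a power of $S$, we may assume that $j$ is in block $0$ and $i$ is in block $b$, where $|b|<M$. If $b\ne0$, then $\|S^bP-P\|\ge1$, and (22) gives $\|x_i-x_j\|\ge R/2$.

*Case 1: $b=0$, or $b=-1$ and $j=0$.* After applying $S$ in the latter situation, we have $i,j\in\{0,\dots,J+1\}$. Now

$$\Gamma_{ij}=\sum_{k=j}^{i-1}\ell_k(-g_j^Th_k-\theta p_k)\quad(i>j),\qquad\Gamma_{ij}=\sum_{k=i}^{j-1}\ell_k(\theta p_k+g_j^Th_k)\quad(i<j).$$

By (18), each summand is at least $\omega\ell_kt_k$. Since $U^Th_k=1$, the distance $\|x_i-x_j\|$ is at least each $\ell_k$ occurring in the sum. So (19) gives (23).

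*Case 2: $b=1$ and $j\ge1$.* For every $k$,

$$-g_j^TSh_k=\tfrac1{2\sqrt3}+O(\sqrt\eta)>\theta p_k.$$

Hence $\Gamma_{ij}\ge\Gamma_{J+1,j}\ge\omega Rt_J$. Now (19) with $k=J$ gives (23).

*Case 3: all other pairs.* Direct computation gives $W^TS^bP=0$ for all $b$, and

$$V_0^T(P-S^bP)\ge\tfrac1{\sqrt{12}}\quad(b\ne0,1),\qquad U_0^T(S^bP-P)\ge\tfrac12\quad(b\ne0,-1).$$

We use the first inequality if $j\ge1$ and the second if $j=0$. With (17) and (22), this gives $-g_j^T(x_i-x_j)\ge\eta R/4$. Since $|f_i-f_j|\le MF\le H$, the left side of (23) is at least

$$\frac{\eta R}4+\frac{q^2R^2}4-H\ge\frac{\eta R}8\ge\omega.$$

*Step 6. Counting.* The data points have diameter at most $3R$, and $H+1\le\min\{\Delta,R^2\}$. Lemma 4.1 therefore gives a function satisfying Assumption 1. All $M(J+1)$ gradients have norm at least $\eta/2>\varepsilon$. By (20) and $J+1\ge\eta qR$,

$$K_\varepsilon\ge\frac{H(J+1)}{2F}\ge\frac H{2C_1}\max\Big\{1,\frac{\eta qR}\Lambda\Big\}.$$

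The normalized values of $L$ and $\varepsilon$ depend only on $\delta$. Hence the right side is at least $T/C_0$ when $C_0$ is large enough. □

In the second example, the iterates approach a hexagon formed by edges of a cube.

**Theorem 4.2** *Let $0<\rho\le L$ and $D>0$. There are $f:\mathbb R^3\to\mathbb R$ and $x_1$ satisfying Assumption* 1 *for some $\Delta$, and an infinite run of Algorithm* 1 *with $\varepsilon=0$, such that*

$$\lim_{k\to\infty}\|g_k\|=\frac{\sqrt{\rho L}\,D}{125}.$$

*Every direction is a descent direction, no restart occurs, and every step is a WWP step for all $0<\delta<\sigma<1$.*

*Proof* By scaling, assume $L=25$ and $D=5R$, where $R=1/q\ge1$. The required limit is then $1$. Choose $\eta>0$ so that $\eta R$ is a small absolute constant. Extend the standard basis $e_1,e_2,e_3$ by $e_{k+3}=-e_k$, and put

$$t_k=\eta2^{-k},\qquad h_k=e_k+t_ke_{k+1}.$$

Then $\|h_k\|^2=1+t_k^2$, $h_k^Th_{k+1}=t_k$ and $h_{k-1}^Th_{k+1}=-t_{k+1}$.

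*Gradients and directions.* Let $g_1=-t_1h_1$. For $k\ge2$, define

$$p_k=-g_{k-1}^Th_k,\qquad\mu_k=\frac{t_{k-1}+p_k}{1+t_k^2},\qquad g_k=h_{k-1}-\mu_kh_k.$$

Then $g_k^Th_k=-p_k=g_{k-1}^Th_k$. Also, $p_2=t_1^2$ and $p_{k+1}=t_{k+1}+\mu_kt_k$ for $k\ge2$. By induction, $0<p_k\le2t_k$ and $0<\mu_k\le4t_k$. It follows that $g_2=e_1+O(\eta)$ and

$$p_k=t_k+O(t_k^2),\qquad g_k=e_{k-1}-t_ke_k+O(t_k^2)\qquad(k\ge3). \tag{24}$$

In particular, $|g_k^Tg_{k-1}|=O(\eta)<\|g_k\|^2$ for $k\ge2$, so (7) never restarts.

The vector $\mu_kh_k=-g_k+h_{k-1}$ is orthogonal to $y_{k-1}$, and $h_{k-1}^Ty_{k-1}=1+O(\eta)$. By induction, $d_k=\mu_kh_k$ for $k\ge2$, and this is a descent direction. Since $g_{k+1}^Th_k>0$, condition (4) holds.

*Points and values.* Put $\ell_1=\ell_2=R/2$ and $\ell_k=R(1+16t_k)$ for $k\ge3$. Define the reference points

$$\bar x_1=-\tfrac R2e_3,\qquad\bar x_2=\tfrac R2(e_1-e_3),\qquad\bar x_k=\tfrac R2(e_{k-1}-e_k-e_{k+1})\quad(k\ge3).$$

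Determine the iterates by $x_3=\bar x_3$ and $x_{k+1}=x_k+\ell_kh_k$ for $k\ge1$. Then $x_k=\bar x_k+O(\eta R)$.

For $k\ge3$, we have $s_k=R\big(e_k+t_k(16e_k+e_{k+1})+O(t_k^2)\big)$. Summing six consecutive steps and using (24), we obtain

$$\begin{aligned}x_k-x_{k+6}&=R(t_k-t_{k+6})\big(4e_{k-1}-14e_k-8e_{k+1}+O(\eta)\big),\\ g_k-g_{k+6}&=(t_k-t_{k+6})\big(-e_k+O(\eta)\big).\end{aligned} \tag{25}$$

For $k\ge3$, define $f_k$ by $\lim f_k=0$ and

$$f_k-f_{k+6}=\tfrac12(g_k+g_{k+6})^T(x_k-x_{k+6}). \tag{26}$$

Then $f_k=Rt_k(4+O(\eta))$. So $f_k-f_{k+1}=Rt_k(2+O(\eta))$, whereas $-g_k^Ts_k=Rt_k(1+O(\eta))$. For $k=2,1$, set $f_k=f_{k+1}-g_k^Ts_k$. Now (3) holds at every step for all $\delta<1$, and all the values $f_k$ are $O(\eta R)$.

*Verification of* (14). First let $i,j\ge3$ and $i\equiv j\pmod6$. By (25), each difference $g_m-g_{m+6}$ in this residue class has positive inner product with each difference $x_k-x_{k+6}$ in the class. For $i<j$, (26) gives

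$$\Gamma_{ij}=\sum_{k=i,\,i+6,\dots,\,j-6}\big(\tfrac12(g_k+g_{k+6})-g_j\big)^T(x_k-x_{k+6})\ge0,$$

because each first factor is a nonnegative combination of the differences $g_m-g_{m+6}$. For $i>j$, both factors in the corresponding sum change sign, and again $\Gamma_{ij}\ge0$. Summing (25) also gives $q\|x_i-x_j\|\ge\|g_i-g_j\|$. Hence (14) holds for these pairs.

For every other pair $i\ne j$, we have $\|\bar x_i-\bar x_j\|\ge R/2$. All reference points lie in the cube $[-R/2,R/2]^3$, and $e_{j-1}^T\bar x_j=R/2$ for $j\ge2$. Moreover, $g_j=e_{j-1}+O(\eta)$ for $j\ge2$, and $g_1=O(\eta)$. Thus $\Gamma_{ij}\ge-O(\eta R)$. The left side of (14) is therefore at least $\frac14-O(\eta R)\ge\frac15$, while $\|g_i-g_j\|^2\le5$.

Lemma 4.1 with $H=1$ now gives a function whose initial level set has diameter at most $2R+2\sqrt2\le D$. By (24), $\|g_k\|\to1$. □

The function in Theorem 4.2 has a bounded level set and a globally Lipschitz gradient, and $g_k^Td_k=-\mu_kp_k\to0$ along the run. So the WWP assertions [9, Theorems 3.2 and 3.4] do not hold for the coefficient (7). They can be repaired by resetting $d_k=-g_k$ whenever (6) fails for a chosen $c$. Theorem 3.2 then gives the bound $O(T)$ under the WWP line search. This bound is again sharp under (15), since the run in Theorem 4.1 satisfies (6) with $c=1$.

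For comparison, WWP steps along $-g_k$ satisfy $E_k\ge1-\sigma$. By (13), steepest descent therefore needs $O(X)$ iterations. Table 1 sets this beside Theorems 3.3 and 4.1.

**Table 1 Worst-case iteration counts under Assumption 1 and (15), for $\Delta\ge\varepsilon D+\rho D^2$ and unrestricted dimension**

| Accuracy | ZA with SWP (exact order) | Steepest descent (upper bound) |
|---|---|---|
| $\varepsilon\ge\sqrt{\rho L}D/\Lambda$ | $LD/\varepsilon$ | $LD/\varepsilon$ |
| $\rho D\le\varepsilon\le\sqrt{\rho L}D/\Lambda$ | $\rho^{1/2}L^{3/2}D^2/(\Lambda\varepsilon^2)$ | $LD/\varepsilon$ |
| $\varepsilon\le\rho D$ | $(\rho L)^{3/2}D^3/(\Lambda\varepsilon^3)$ | $\rho LD^2/\varepsilon^2$ |

In the middle range, the negative curvature is too weak to affect the bound for steepest descent, yet it already slows the CG method.

## 5 Conclusion

Under Assumption 1, we have replaced the convergence statements of [9] by bounds of exact order. With the SWP line search and any $\sigma<1$, the restarted HS method needs $O(T)$ iterations. This order is attained for every $\rho\in[0,L]$ when (15) holds. With the WWP line search, the worst limiting accuracy has order $\sqrt{\rho L}\,D$.

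These results count iterations rather than line search evaluations, and the worst case is taken over all admissible steps. The dimension in Theorem 4.1 depends on the accuracy. We have not determined the exact iteration count in a fixed dimension.
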